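# SPARSE ATTENTIONS IN DIFFERENTIABLE LOGIC PROGRAMMING: AN EXACT CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks when the local minima of a differentiable rule learner are logic rules. The sparse attentions theorem of Differentiable Logic Programming (DLP) guarantees this for tree-shaped networks whose two exponents satisfy $\alpha>\beta>1$. For the same loss, we replace both hypotheses by a condition that is sufficient for all networks, and necessary when attention nodes range over the whole vocabulary. Shared subformulas must satisfy a triangle inequality known from the theory of graph norms. If $m$ is the largest number of times a rule can read one attention vector, the exponents must satisfy $\alpha>\beta$, $\alpha\ge\max(1,m\beta)$ and $(\alpha,\beta)\ne(1,1/m)$. For the grammars used in DLP, the condition on sharing is purely syntactic. We also give a corrected loss that allows any sharing and any negation, and whose local minima are exactly the locally optimal rules.

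## 1 INTRODUCTION

Inductive logic programming searches a discrete space of rules. Differentiable methods replace each discrete choice by an attention vector and train by gradient descent. The trained model can be read as a rule when these vectors become one-hot, so it matters which objectives force this.

The paper *Differentiable Logic Programming for Probabilistic Reasoning*, cited below as DLP, provides such an objective. It evaluates positive examples with the attention weights raised to a power $\alpha$, and negative examples with a power $\beta$. Its Theorem 4.4 states that all local minima are one-hot if $\alpha>\beta>1$, the network is a tree, and negation occurs only at leaves. These conditions are only claimed to be sufficient. They exclude DLP's own layered architecture, which reuses subformulas and can be exponentially smaller than a tree.

In this paper, we determine how far the guarantee extends.

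- For DLP's loss with negation at leaves, we find all networks and all exponents for which it holds (Theorem 4.3). Even for trees the range grows, to $\alpha\ge1$ and $\alpha>\beta>0$.
- For any wiring of DLP's productions, we show that a subformula can be shared exactly when its variables are never renamed (Proposition 4.4).
- By changing the loss, we remove the restrictions on sharing and negation, and add a guarantee of local optimality for the rule (Theorem 4.6).

## 2 RELATED WORK

Attention over predicates or clauses is used by Yang et al. (2017), Evans & Grefenstette (2018) and Sadeghian et al. (2019). Rounding such models can be costly. For logic gate networks, Gerlach (2026) shows that a relaxed global optimum can lose a constant amount under rounding, however concentrated its gates are. The closest result to ours is DLP's Theorem 4.4, of which we know no later extension. We keep its idea of examining attention vectors from the root downwards. Its second-order computation treats expressions that are linear in the powered weights, and shared subformulas do not have this form.

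Our condition on sharing comes from extremal combinatorics. A graph with $k$ edges is *weakly norming* if the $k$-th root of its homomorphism count is subadditive on nonnegative matrices. Hatami (2010) characterized these graphs by a Hölder inequality, and we borrow his tensor power argument. Doležal et al. (2018) and Lee & Schülke (2019) showed that the property is equivalent to convexity of the count. Its role in rule learning and the exact exponent region are, to our knowledge, new.

Other work designs relaxations with discrete minima. Concave penalties (Raghavachari (1969)) and multilinear extensions (Rosenberg (1972)) are classical. Banerjee et al. (2026) relax quadratic binary problems so that the local minima are exactly the one-flip optima. Theorem 4.6 gives this correspondence for arbitrary smooth objectives over categorical choices. It uses a small concave term as they do, together with the linearization operator of Shen (1992).

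## 3 PRELIMINARY

### 3.1 LOGIC NETWORKS

A *network* is a finite rooted acyclic graph in which every node is reachable from the root. Parallel arcs are allowed. Each node computes a nonnegative function on tuples of constants, and is of one of three kinds.

- A *leaf* is a predicate. A negated atom is treated as one more predicate.
- A *join* computes $\sum_{\mathbf y}\prod_j c_j(\mathbf z_j)$ at $\mathbf x$. Here the $c_j$ are its children, and each $\mathbf z_j$ is a tuple of variables from $\mathbf x,\mathbf y$. Joins express conjunction and existential quantification.
- An *attention node* $b$ computes $\sum_i w_{b,i}^{\gamma}c_i(\mathbf x)$. Here the children $c_i$ are its *options*, and $w_b$ is a probability vector.

We assume there is at least one attention node. The parameters $w=(w_b)_b$ range over a product $W$ of closed simplices. We write $\psi(\mathbf x;\gamma)$ for the value of the root with exponent $\gamma>0$.

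**Logic perceptrons** A logic perceptron (LP) of DLP is an attention node over the productions of a grammar, such as

$$
\begin{aligned}
\varphi(x)&:=P(x)\mid\varphi(x,x)\mid\exists y:\varphi(y)\wedge\varphi(x,y),\\
\varphi(x,y)&:=P(x,y)\mid\varphi(x)\wedge\varphi(y)\wedge\varphi(x,y)\mid\exists z:\varphi(x,z)\wedge\varphi(z)\wedge\varphi(z,y).
\end{aligned}\tag{1}
$$

Each compound production is a join. Each $\varphi$ in it is a *slot*, an attention node over predicates and other LPs. In an LP-tree every slot has its own LP. In an LP-layer a slot may point to any lower LP.

A network is *open* if every attention node has among its options all predicates of its arity, for whatever vocabulary the data supplies. DLP's slots have this property. So do its LPs when the atomic production is counted among their options.

### 3.2 PROBLEM STATEMENT

An *example* consists of a finite nonempty set of constants, values in $[0,1]$ for all ground atoms, and a tuple $\mathbf x$. The *data* is a finite vocabulary and two finitely supported distributions $p_1,p_2$ on examples. DLP's loss is

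$$
\mathcal L(w)=-\log f(w)+\log g(w),\qquad f=\mathbb E_{p_1}[\psi(\mathbf x;\alpha)],\quad g=\mathbb E_{p_2}[\psi(\mathbf x;\beta)].\tag{2}
$$

Its domain is $\{w\in W:f(w)>0,\ g(w)>0\}$.

An arc is *live* unless it carries attention weight zero. A node is *used* if a live path leads to it from the root. An attention node is *fractional* if it has at least two positive weights. The point $w$ is *one-hot* if no used node is fractional. On Boolean facts, $\psi$ then counts the groundings of a single formula, so it captures a logic classifier in DLP's sense.

A network is **sparse at $(\alpha,\beta)$** if, for all data, every local minimum of $\mathcal L$ is one-hot. The problem is to decide which networks are sparse at which exponents.

## 4 MAIN RESULTS

### 4.1 OVERVIEW

The effect of sharing depends on how a subformula is reused.

**Example 4.1** (Two kinds of sharing). *Let $b$ give weights $t$ and $1-t$ to $P_1$ and $P_2$. Take $\psi(x,y)=\sum_z b(x,z)b(z,y)$, the facts $P_1(0,1),P_2(1,2)$, and the positive tuple $(0,2)$. Then $f=t^\alpha(1-t)^\alpha$, so the mixture proves something that neither rule proves. This cannot happen for $\psi(x)=b(x)b(x)$. The second network turns out to be sparse for suitable exponents, but $\alpha>\beta>1$ is not enough.*

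### 4.2 PATTERNS AND SPARSITY

To form a *pattern*, we either keep one outgoing arc of each attention node or *cut* the node, making it a new leaf. We then discard unreachable nodes. Unfolding a pattern gives a sum, over quantified variables, of a product of atoms. The *degree* of a cut node is its number of occurrences in this product, which is its number of paths from the root.

**Definition 4.2** (Multiplicity and norming networks). *The multiplicity $m$ is the largest degree of a cut node in any pattern. Given a pattern and a cut node $b$ of degree $k$, fix the constants, the root tuple and nonnegative values for all other leaves. Let $T(A)$ be the output when $b$ has value $A$. The network is norming if, for all these choices and all $A,B\ge0$,*

$$
T(A+B)^{1/k}\le T(A)^{1/k}+T(B)^{1/k}.\tag{3}
$$

Selecting a predicate is a special case of cutting, so neither notion depends on the vocabulary. If $m=1$, as in every LP-tree, then $T$ is linear and the network is norming. Define

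$$
\mathcal R_m=\{(\alpha,\beta):\ \alpha>\beta>0,\ \ \alpha\ge1,\ \ \alpha\ge m\beta\}\setminus\{(1,1/m)\}.
$$

**Theorem 4.3** (Classification of sparse attentions). *Let a network have multiplicity $m$, and let $\alpha,\beta>0$.*

*(1) If the network is norming and $(\alpha,\beta)\in\mathcal R_m$, then it is sparse at $(\alpha,\beta)$.*

*(2) If the network is open and sparse at $(\alpha,\beta)$, then it is norming and $(\alpha,\beta)\in\mathcal R_m$.*

DLP's theorem is the case of part (1) for trees with $\beta>1$. For an open network, the set of valid exponents is either empty or equal to $\mathcal R_m$. Depth, arity and grammar have no further effect. The proof is in Appendix A.

### 4.3 A SYNTACTIC CRITERION

Give distinct names to the arguments of the root and to all variables quantified at the different joins. Substituting along a path from the root assigns a tuple of names to the last node of the path. The network is *aligned* if, in every pattern, all paths to the same join or attention node (cut or not) assign it the same tuple.

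A network is *standard* if every join satisfies two conditions:

- It has at most one incoming arc, and its children are distinct attention nodes (its slots) with no other incoming arc.
- It quantifies at most one variable, and that variable occurs in at least two slots.

Every wiring of LPs over Eq. 1 is standard.

**Proposition 4.4** (Sharing without renaming). *Every aligned network is norming. A standard network is norming if and only if it is aligned.*

The proof is in Appendix B.

### 4.4 LEARNING WITHOUT CONSTRAINTS

Sparsity alone says nothing about the quality of the rule.

**Corollary 4.5** (All rules are local minima). *Under the hypotheses of Theorem 4.3(1), if $\alpha>1$, the local minima of $\mathcal L$ are exactly the one-hot points of its domain.*

We therefore also give a corrected objective. Allow any sharing, and allow negation $1-F$ at any node. Set $\alpha=\beta=1$, and evaluate $\exists y:F$ as $1-\prod_y(1-F)$, so that all values stay in $[0,1]$. For a fixed $\tau>0$, let

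$$H=-\log(\tau+f)+\log(\tau+g).$$

This function is smooth near $W$. At a vertex of $W$ and on Boolean facts, $f$ and $g$ are the true and false positive rates of the selected rule.

Let $M_bH(w)=\sum_iw_{b,i}H(w|_{w_b=e_i})$, where $e_i$ is the $i$-th unit vector. Let $\delta_b=\frac12(1-\|w_b\|_2^2)$. Define

$$
\widehat H=H+\sum_b(M_bH-H)+\eta\sum_b\delta_b+\lambda\sum_{b<c}\delta_b\delta_c.\tag{4}
$$

Computing $\widehat H$ takes one evaluation of $H$ per attention weight, plus one more. Two vertices of $W$ are *adjacent* if they differ at exactly one attention node.

**Theorem 4.6** (Corrected proxy problem). *Let $H$ be any $C^4$ function near $W$. Let $\kappa\ge0$ bound $|D_a^2D_{a'}^2H|$ on $W$, for unit directions $a,a'$ tangent to two different simplices. Let $\lambda\ge\kappa$ and $\eta>0$. Then $\widehat H=H$ at all vertices. The local minima of $\widehat H$ on $W$ are exactly the vertices $\sigma$ such that $H(\sigma')>H(\sigma)-\eta$ for every adjacent $\sigma'$, and all of them are strict.*

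Suppose $\eta$ is at most the smallest nonzero difference of $H$ between adjacent vertices. Then the local minima are exactly the selections that no single change improves. The proof is in Appendix C.

## 5 CASE STUDIES

Table 1 applies the classification to open networks. Among its rows, DLP's theorem covers only the first, and only for $\beta>1$.

Table 1: All exponents at which a network is sparse.

| Network | Reason | Exponents |
|---|---|---|
| LP-tree | $m=1$ | $\alpha\ge1,\ \alpha>\beta$ |
| Layers in which only one slot per production may point to lower LPs | $m=1$ | $\alpha\ge1,\ \alpha>\beta$ |
| $b(x)\wedge b(x)$ | aligned | $\mathcal R_2$ |
| LP-layer with $L$ layers over $\varphi(x):=P(x)$ or $\varphi(x)\wedge\varphi(x)$ | aligned | $\mathcal R_{2^{L-1}}$ |
| LP-layer over Eq. 1 with at least two binary LPs | not aligned | none |
| $\Gamma$-query, $\Gamma$ an even cycle, complete bipartite graph or hypercube with $k$ edges | norming | $\mathcal R_k$ |
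| $\Gamma$-query, $\Gamma$ a tree other than a star | not norming | none |

The $\Gamma$-query of a bipartite graph $\Gamma$ is $\sum_{\mathbf y}\prod_{ij\in E(\Gamma)}b(y_i,y_j)$. Its edges are directed from one side to the other, and $b$ is a single attention node. Hatami (2010) proves Eq. 3 for the three families listed (Corollary 2.6, Theorems 2.8 and 2.9), and disproves it for trees other than stars (Remark 2.11).

The fifth row shows that no tuning of $\alpha$ and $\beta$ extends DLP's guarantee to its layered architecture. Theorem 4.6 does apply to that architecture.

## 6 CONCLUSION

For open networks with negation at leaves, DLP's loss is sparse exactly when the network is norming and the exponents lie in $\mathcal R_m$. A corrected loss covers arbitrary sharing and negation. Its constant $\lambda$ depends on the instance and may be large, and it guarantees only local optimality. We have not evaluated it experimentally.

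## REFERENCES

- DLP. *Differentiable Logic Programming for Probabilistic Reasoning.* Manuscript.
- D. Banerjee, S. Mahapatra, K. N. Chaudhury. Local-minima-preserving continuous relaxation of Ising problems. ICML, 2026. arXiv:2606.30333.
- M. Doležal, J. Grebík, J. Hladký, I. Rocha, V. Rozhoň. Cut distance identifying graphon parameters over weak\* limits. arXiv:1809.03797, 2018.
- R. Evans, E. Grefenstette. Learning explanatory rules from noisy data. JAIR 61, 2018.
- T. Gerlach. Task-aware discretization of differentiable logic gate networks. arXiv:2609.33747, 2026.
- H. Hatami. Graph norms and Sidorenko's conjecture. Israel J. Math. 175, 2010. Numbering as in arXiv:0806.0047.
- J. Lee, B. Schülke. Convex graphon parameters and graph norms. arXiv:1910.08454, 2019.
- M. Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. Operations Research 17, 1969.
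- I. G. Rosenberg. 0-1 optimization and non-linear programming. RAIRO 6, 1972.
- A. Sadeghian, M. Armandpour, P. Ding, D. Z. Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. NeurIPS, 2019.
- A. Shen. IP = PSPACE: simplified proof. J. ACM 39, 1992.
- F. Yang, Z. Yang, W. W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. NeurIPS, 2017.

## A PROOF OF THEOREM 4.3 AND COROLLARY 4.5

### A.1 SUFFICIENCY

We first treat a single attention vector.

**Lemma A.1** (One attention vector). *Let $F,G$ be nonzero homogeneous polynomials of degree $k\ge1$ in $n\ge2$ variables, with nonnegative coefficients. Suppose $F^{1/k}$ is convex on the positive orthant and $(\alpha,\beta)\in\mathcal R_k$. Then*

$$\ell(w)=-\log F(w^\alpha)+\log G(w^\beta)$$

*has no local minimum in the relative interior of the simplex.*

**Proof:** Fix an interior point $w$. Put $u=w^\alpha$, $v=w^\beta$ and

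$$
\mu_i=\frac{u_i\,\partial_iF(u)}{kF(u)},\qquad \nu_i=\frac{v_i\,\partial_iG(v)}{kG(v)}.
$$

By Euler's identity, $\mu$ and $\nu$ are probability vectors. Fix $s\in\mathbb R^n$. For a probability vector $\pi$, let $\Lambda_\pi(h)=\log\sum_i\pi_ie^{hs_i}$, and let $V_\pi=\Lambda_\pi''(0)$ be the variance of $s$ under $\pi$. We move along the curve $w_i(h)=w_ie^{hs_i-\Lambda_w(h)}$.

The convex, 1-homogeneous function $F^{1/k}$ lies above its tangent plane at $u$, which passes through the origin. With coordinatewise products, this gives

$$
F(ue^{\alpha hs})\ge F(u)\Big(\sum_i\mu_ie^{\alpha hs_i}\Big)^k.
$$

For a monomial of $G$ with exponent vector $r$, Jensen's inequality gives $e^{\beta h\langle r,s\rangle}\le\sum_i(r_i/k)e^{k\beta hs_i}$. Summing over monomials,

$$
G(ve^{\beta hs})\le G(v)\sum_i\nu_ie^{k\beta hs_i}.
$$

By homogeneity, the two bounds yield

$$
\ell(w(h))-\ell(w)\le U(h):=-k\Lambda_\mu(\alpha h)+\Lambda_\nu(k\beta h)+k(\alpha-\beta)\Lambda_w(h).\tag{5}
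$$

Suppose $w$ is a local minimum. Since $U(0)=0$, we have $U'(0)=0$ and $U''(0)\ge0$ for every $s$. The first condition says

$$
\alpha\mu=\beta\nu+(\alpha-\beta)w.\tag{6}
$$

Thus $\mu$ is a mixture of $\nu$ and $w$. The law of total variance gives

$$
\alpha^2V_\mu=\alpha\beta V_\nu+\alpha(\alpha-\beta)V_w+\beta(\alpha-\beta)\langle\nu-w,s\rangle^2.
$$

Substituting into $U''(0)/k=-\alpha^2V_\mu+k\beta^2V_\nu+(\alpha-\beta)V_w$, we obtain

$$
-\frac{U''(0)}k=\beta(\alpha-k\beta)V_\nu+(\alpha-1)(\alpha-\beta)V_w+\beta(\alpha-\beta)\langle\nu-w,s\rangle^2.\tag{7}
$$

On $\mathcal R_k$, the first two coefficients are nonnegative and not both zero, and the third is positive. If $\nu\ne w$, take $s=\nu-w$. If $\nu=w$, take any nonconstant $s$, so that $V_\nu=V_w>0$. In both cases $U''(0)<0$, a contradiction. ∎

**Proof of Theorem 4.3(1):** Let $w$ be a point of the domain that is not one-hot. Order the nodes topologically from the root, and let $b$ be the first used fractional node. Form a pattern by cutting all fractional nodes and keeping the live arc of every other attention node. A live path to $b$ meets no other fractional node, so $b$ occurs in the pattern, with degree $1\le k\le m$.

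We vary only $w_b$, within its support $S$. The options $c_i$ of $b$ do not depend on $w_b$, by acyclicity. The other cut nodes of the pattern do not depend on it either, since they are used and fractional and so come after $b$. Hence $f=F(w_b^\alpha)$, where

$$
F(u)=\mathbb E_{p_1}\Big[T\Big(\sum_{i\in S}u_ic_i\Big)\Big].
$$

Here the $c_i$ and the other cut nodes are evaluated with exponent $\alpha$. In the same way $g=G(w_b^\beta)$. Both polynomials are nonzero and homogeneous of degree $k$, with nonnegative coefficients.

For each example, $T(\sum_iu_ic_i)^{1/k}$ is subadditive in $u$ by Eq. 3. By Minkowski's inequality, so is its $L^k(p_1)$ norm $F^{1/k}$. Being 1-homogeneous, $F^{1/k}$ is convex. Since $\mathcal R_m\subseteq\mathcal R_k$, Lemma A.1 shows that $w$ is not a local minimum. ∎

### A.2 FROM A FACE TO THE WHOLE PARAMETER SPACE

A counterexample must be a local minimum in all parameters at once. Given $w^*$, call a coordinate $(c,i)$ *closed* if $c$ is used at $w^*$ and $w^*_{c,i}=0$. Let $\Phi$ be the face of $W$ on which all closed coordinates vanish.

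**Lemma A.2** (Extension). *Let $\alpha>\beta$. Let $w^*$ be a local minimum of $\mathcal L$ on $\Phi$, at which used fractional nodes give positive weight only to leaves. Suppose one of the following holds:*

*(i) $\alpha>1$;*

*(ii) as a polynomial in the variables $w_{c,i}^\beta$, $g$ has a positive partial derivative at $w^*$ in every closed coordinate.*

*Then $w^*$ is a local minimum on $W$.*

**Proof:** Let $w\in W$ be near $w^*$, and let $\varepsilon$ be the sum of its closed coordinates. Set these coordinates to zero to obtain $w^0$; the formulas for $f$, $g$ and $\mathcal L$ still make sense there. For each attention node $c$ used at $w^*$, let $r_c=\sum_iw^0_{c,i}$. Divide $w^0_c$ by $r_c$ to obtain a point $\bar w\in\Phi$ near $w^*$.

Let $k_c\ge1$ be the number of live paths to $c$ at $w^*$. Fractional nodes lead only to leaves. So with the closed coordinates at zero, $f$ and $g$ are homogeneous in $w_c$ of degrees $\alpha k_c$ and $\beta k_c$. Since $-\log r_c\ge1-r_c$,

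$$
\mathcal L(w^0)=\mathcal L(\bar w)-(\alpha-\beta)\sum_ck_c\log r_c\ge\mathcal L(w^*)+(\alpha-\beta)\varepsilon.
$$

Now restore the closed coordinates. Both $f$ and $g$ are polynomials with nonnegative coefficients in the powered weights, and both are positive at $w^*$. So $\log f$ rises by at most $C\varepsilon^\alpha$, and $\log g$ rises by at least $C'\varepsilon^\beta$. The constants $C,C'\ge0$ are uniform near $w^*$, and $C'>0$ under (ii). Therefore

$$
\mathcal L(w)-\mathcal L(w^*)\ge(\alpha-\beta)\varepsilon+C'\varepsilon^\beta-C\varepsilon^\alpha.
$$

For small $\varepsilon$, the last term is dominated by the first under (i), and by the second under (ii). ∎

**Proof of Corollary 4.5:** At a one-hot point of the domain, $\mathcal L$ is constant on $\Phi$, so Lemma A.2(i) applies. The converse is Theorem 4.3(1). ∎

### A.3 NECESSITY

We show that an open network is not sparse in each of four cases. Together they prove Theorem 4.3(2).

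**Case 1: $\alpha\le\beta$.** Take a vocabulary that gives every attention node at least two options. Let $p_1=p_2$ consist of one example, with one constant and all atoms equal to 1. Then $f\ge g>0$ on $W$, so $\mathcal L$ is continuous and nonpositive. It vanishes at one-hot points. If its minimum is negative, no minimizer is one-hot. Otherwise every point is a minimizer, including the one with uniform attentions.

**A common construction.** From now on $\alpha>\beta$. Take a pattern with a cut node $b$ of degree $k$. Add new predicates $P_1,P_2$ for $b$, and a new predicate $P_c$ for every other cut node $c$. Define $w(t)$ as follows:

- Kept arcs have weight 1, and each cut node $c\ne b$ selects $P_c$.
- The node $b$ gives weights $t$ and $1-t$ to $P_1$ and $P_2$.
- Every attention node outside the pattern selects an option other than $P_1,P_2$.

There are two negative examples, with probabilities $q_1,q_2>0$. Example $j$ has one constant, and all its atoms equal 1 except that $P_{3-j}=0$. Thus

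$$
g(w(t))=q_1t^{k\beta}+q_2(1-t)^{k\beta}.\tag{8}
$$

For $0<t<1$, condition (ii) of Lemma A.2 holds at $w(t)$. Indeed, in example $j$ every node except the leaf $P_{3-j}$ has positive value, by induction from the leaves. Given a closed coordinate $(c,i)$, choose $j$ so that its option is not $P_{3-j}$. The chain rule writes the partial derivative as a sum of nonnegative terms over paths to $c$. In example $j$, a live path contributes a positive term.

On the face $\Phi$, the loss depends only on $t$. It therefore suffices to choose a positive example for which $t\mapsto\mathcal L(w(t))$ has a local minimum in $(0,1)$.

**Case 2: the network is not norming.** Take a violation of Eq. 3. Choose $a>T(A)^{1/k}$ and $a'>T(B)^{1/k}$ with $(a+a')^k<T(A+B)$. For $J\subseteq\{1,\dots,k\}$, let $T_J$ be the output with $A/a$ at the occurrences of $b$ in $J$ and $B/a'$ at the others. Then $T_\emptyset<1$ and $T_{\{1,\dots,k\}}<1$, while

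$$
\sum_Ja^{|J|}(a')^{k-|J|}T_J=T(A+B)>(a+a')^k.
$$

Hence $\rho:=\max_JT_J>1$.

Following Hatami, we pass to tensor powers. Replace the set of constants by its $n$-th Cartesian power, each relation by its $n$-th tensor power, and each root argument by its diagonal copy. This replaces every $T_J$ by $T_J^n$.

For the positive example, interpret $P_1$ and $P_2$ by the powers of $A/a$ and $B/a'$. Interpret the other leaves of the pattern by the powers of their given values, and any remaining predicates arbitrarily. Divide all relations by a common constant so that they take values in $[0,1]$. For some $\theta>0$,

$$
f(w(t))=\theta\sum_Jt^{\alpha|J|}(1-t)^{\alpha(k-|J|)}T_J^n.
$$

Take $q_1=q_2=\frac12$. The ratio $f/g$ is continuous on $[0,1]$. It is at most $2\theta$ at the endpoints and at least $\theta2^{-\alpha k}\rho^n$ at $t=\frac12$. For large $n$, its maximum is attained in $(0,1)$.

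**Case 3: $\alpha<m\beta$ or $\alpha<1$.** Use a pattern with $k=m$. The positive example has one constant, $P_i=a_i\in(0,1]$, and all other atoms equal to 1. In the notation of Lemma A.1,

$$
F(u)=(a_1u_1+a_2u_2)^m,\qquad G(v)=q_1v_1^m+q_2v_2^m.
$$

For these polynomials, Eq. 5 is an equality.

Choose any $w=(t,1-t)$ and $\nu=(y,1-y)$ with $t,y\in(0,1)$, and define $\mu$ by Eq. 6. These vectors are realized by taking $a_i\propto\mu_i/w_i^\alpha$ and $q_i\propto\nu_i/w_i^{m\beta}$. Then $U'(0)=0$. Eq. 7, whose derivation used only Eq. 6, gives for $s=(1,0)$

$$
-\frac{U''(0)}m=\beta(\alpha-m\beta)y(1-y)+(\alpha-1)(\alpha-\beta)t(1-t)+\beta(\alpha-\beta)(y-t)^2.
$$

If $\alpha<m\beta$, take $t=y^2$. The right side is then $\beta(\alpha-m\beta)y+O(y^2)$, which is negative for small $y$. If $\alpha<1$, take $y=t^2$. The right side is then $(\alpha-1)(\alpha-\beta)t+O(t^2)$, which is negative for small $t$. In both cases $U''(0)>0$, so $t$ is a strict local minimum on the edge.

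**Case 4: $(\alpha,\beta)=(1,1/m)$.** Use the data of Case 3 with $a_1=a_2=1$ and $q_1=q_2=\frac12$. Then $f=1$ and $g=\frac12$ for all $t$, so every $t\in(0,1)$ is a local minimum on the edge. ∎

## B PROOF OF PROPOSITION 4.4

**Aligned networks are norming.** Fix a pattern and a cut node $b$. Let $d_0,\dots,d_r=b$ be, in order, the nodes that lie on every path from the root $d_0$ to $b$. Let $k_j$ be the number of paths from $d_j$ to $d_{j+1}$. The degree of $b$ is $k_0\cdots k_{r-1}$.

All paths assign the same tuple $\mathbf z$ to $d_{j+1}$. Consider a name in $\mathbf z$ that is not in the tuple $\mathbf x$ of $d_j$. It is quantified at a join that precedes $d_{j+1}$ on every path from $d_j$ to $d_{j+1}$. This join lies on every path from the root to $b$, so it is $d_j$ itself.

Thus all occurrences of $d_{j+1}$ in the unfolding of $d_j$ are the same atom, and they factor out of the inner sums:

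$$
d_j(\mathbf x)=\sum_{\mathbf y}C_j(\mathbf x,\mathbf y)\,d_{j+1}(\mathbf z)^{k_j}.
$$

Here $\mathbf y$ lists the variables quantified at $d_j$, if any. The coefficient $C_j\ge0$ does not depend on the value of $b$, since every path to $b$ passes through $d_{j+1}$.

By Minkowski's inequality and downward induction on $j$, each $d_j(\mathbf x)^{1/(k_j\cdots k_{r-1})}$ is subadditive in the value of $b$, for every assignment of constants to the names. The case $j=0$ is Eq. 3.

**Standard norming networks are aligned.** Suppose a pattern violates alignment. Let $b$ be the topologically first join or attention node that receives two tuples $\mathbf z\ne\mathbf z'$. The two paths must enter $b$ by different arcs, so $b$ is an attention node and is not a slot.

Let $J$ be the last common node of the two paths before $b$. Its tuple is unique, so we may assume that the paths agree up to $J$. They leave $J$ by different arcs, so $J$ is a join.

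Form a new pattern by keeping the arcs of these two paths, cutting $b$, and cutting all attention nodes off the paths. Since each slot has only one incoming arc, the output is

$$
T(R)=\sum R(\mathbf z)R(\mathbf z')\prod_jS_j(\mathbf z_j),
$$

where the $S_j$ are distinct cut slots. Every join on the paths other than $J$ has exactly one slot on them. Its quantified variable, if it has one, therefore occurs in some $\mathbf z_j$.

Take the names themselves as constants, evaluate the root at its own names, and let $S_j$ be the indicator of $\mathbf z_j$. In a nonzero term, every variable is then forced to equal its name, except possibly the one quantified at $J$.

At a position where $\mathbf z$ and $\mathbf z'$ differ, at least one of the two variables is forced. By symmetry, suppose it is the one in $\mathbf z$. Let $A$ and $B$ be the indicators of $\mathbf z$ and $\mathbf z'$. The first atom is never evaluated at $\mathbf z'$, so $T(B)=0$. The identity assignment contributes a mixed term equal to 1, so $T(A+B)\ge T(A)+1$. This violates Eq. 3. ∎

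## C PROOF OF THEOREM 4.6

Let $a$ be a unit direction tangent to the simplex of $b$. Put $\phi=D_a^2H$, and let $c\ne b$. Expand $\phi(w|_{w_c=e_i})$ to first order around $w$, and average over $i$ with weights $w_{c,i}$. The linear terms cancel, so

$$
|M_c\phi-\phi|\le\frac\kappa2\sum_iw_{c,i}\|e_i-w_c\|_2^2=\kappa\delta_c.
$$

The first two terms of Eq. 4 sum to $M_bH+\sum_{c\ne b}(M_cH-H)$. The function $M_bH$ is affine in $w_b$, and $D_a$ commutes with $M_c$ for $c\ne b$. Also $D_a^2\delta_b=-1$. Hence

$$
D_a^2\widehat H\le-\eta+(\kappa-\lambda)\sum_{c\ne b}\delta_c\le-\eta.
$$

So $\widehat H$ is strictly concave in each attention vector, and every local minimum is a vertex.

If $w_c$ is a unit vector, then $M_cH=H$ and $\delta_c=0$. Thus $\widehat H=H$ at vertices. On the edge between adjacent vertices $\sigma$ and $\sigma'$,

$$
\widehat H((1-t)\sigma+t\sigma')=H(\sigma)+t\big(H(\sigma')-H(\sigma)+\eta\big)-\eta t^2.
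$$

If the coefficient of $t$ is nonpositive for some $\sigma'$, then $\sigma$ is not a local minimum. Otherwise the directional derivative is positive along every edge at $\sigma$. These edges generate the tangent cone of $W$, and $\widehat H$ is $C^1$, so $\sigma$ is a strict local minimum. ∎

## D DISCUSSION OF CONSTRAINTS

**Boolean facts.** Theorem 4.3(1) includes DLP's setting of one Boolean background. Part (2) allows facts in $[0,1]$ and a separate background for each example, and we do not claim it for every network in the narrower setting. Two of its consequences do hold there.

First, the bound $\alpha\ge m\beta$ cannot be improved. Take $b(x)^m$, where the two options of $b$ are $\sum_yP_i(x,y)$. The minimum in Case 3 is nondegenerate, so it survives replacing $a_1/a_2$ by a nearby rational. The $a_i$ can then be neighbour counts.

Second, the LP-layer over Eq. 1 fails on Boolean facts. Let an upper binary LP compose a lower one with itself, and let the lower one select $\varphi(x)\wedge\varphi(y)\wedge\varphi(x,y)$. Take the upper LP as the root, cut the remaining slots, and set the unary ones to 1. The facts of Example 4.1 give $f=t^\alpha(1-t)^\alpha$, so the common construction yields a fractional local minimum whenever $\alpha>\beta$. Case 1 covers $\alpha\le\beta$. This argument needs only the slots to range over the vocabulary.

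In both constructions, the disjoint union of the examples is a single background with the same loss.

**Equal exponents.** DLP's experiments often use $\alpha=\beta=1$, which lies on the boundary of $\mathcal R_1$. For LP-trees, sparsity fails there only through ties. Let a local minimum have $f/g=\theta$, and consider the smallest face of $W$ containing it. The polynomial $f-\theta g$ is affine in each attention vector, hence harmonic on this face. It has an interior local maximum of value zero, so it vanishes on the face. Every rule in the support whose loss is defined therefore has the same loss.

**Negations.** Theorem 4.3 keeps DLP's restriction of negation to leaves, and some restriction is needed for the loss in Eq. 2. Take $\psi=1-b$ with two options. Let both options be true on the positive example and false on the negative one. Then $\mathcal L=-\log(1-t^\alpha-(1-t)^\alpha)$, which is minimized at $t=\frac12$ for every $\alpha>1$ and every $\beta$. Theorem 4.6 has no such restriction.
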